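\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\bD}{\mathbf D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Pairwise Monotonicity at Every Step of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference learning method is pairwise monotone if reporting that $y$ is better than $z$ raises the score of $y$ relative to that of $z$. Bareilles et al.\ proved this for DPO and related methods, for an infinitesimal report and at an exact minimum with a positive definite Hessian. We extend the guarantee to every iterate of gradient descent. Near a minimum, it holds under their conditions. With one more derivative, it also holds for reports of finite weight and for the singular Hessians of overparameterized models, under a Polyak--{\L}ojasiewicz inequality. For training started at the reference model, we find a threshold. A weight decay of order $t^{-2/3}$ at step $t$ makes all iterates monotone, for all datasets and all linear Bradley--Terry models with normalized features. The same holds for nonlinear scores as long as the weight decay exceeds an explicit curvature level. Conversely, every nonincreasing schedule with $\liminf t^{2/3}\lambda_t=0$ violates monotonicity, already with three parameters and four comparisons.
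\end{abstract}

\section{Introduction}

An annotator who reports a preference for response $y$ over response $z$ expects the report to help $y$. Direct Preference Optimization (DPO)~\cite{dpo} does not always meet this expectation, since the probability of $y$ can go down~\cite{pal,razin}. Bareilles et al.~\cite{source} isolated a weaker property that survives. Their main theorem says that the score \emph{difference} between $y$ and $z$ does not decrease when an unequivocal comparison in favor of $y$ is added.

That theorem has three restrictions. The added weight is infinitesimal, the Hessian of the loss is positive definite, and both models are exact minimizers. For exact minimizers, a classical exchange argument removes the first two (Section~\ref{sec:other}). The third is the substantial one, because deployed models come from finitely many gradient steps and are often stopped far from any minimum. We therefore ask:

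\begin{center}
\emph{When is the model obtained after $t$ steps of training pairwise monotone in its data?}
\end{center}

Our contributions are the following.
\begin{itemize}
\item Near a minimum, we prove pairwise monotonicity at every step (Theorem~\ref{th:local}). The main theorem of~\cite{source} is the limit $t\to\infty$ of part~(a). Part~(b) removes the three restrictions simultaneously.
\item From the reference model, we prove pairwise monotonicity at every step, for all datasets and for finite modifications, under an explicit weight decay of order $t^{-2/3}$ (Theorem~\ref{th:global}).
\item We prove that this order is optimal among all nonincreasing schedules (Theorem~\ref{th:lower}). In particular, plain gradient descent is not pairwise monotone, even on strongly convex problems whose minimizer is.
\end{itemize}

Section~\ref{sec:context} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the three theorems. Section~\ref{sec:other} treats minimizers and averaged iterates, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

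\section{Context and Motivations}\label{sec:context}

\paragraph{Monotonicity of minimizers.}
Fageot et al.~\cite{gbt} introduced Generalized Bradley--Terry (GBT) models and proved that their estimator is monotone with one parameter per alternative. This was extended to certain embeddings in~\cite{generalizing}. The closest work to ours is~\cite{source}, whose framework we adopt. Besides its local theorems, it proves global pairwise monotonicity of minimizers under strong convexity. More recently, \cite{scora} proved pairwise monotonicity of the minimizer for linear models that combine comparisons and ratings. Holliday et al.~\cite{holliday} study exact solutions over unrestricted policies. They show that DPO is monotone as a voting rule, and that Nash learning is monotone exactly when its regularization is large enough.

\paragraph{Monotonicity of gradient steps.}
Theorem~5 of~\cite{source} considers one small step on the new comparison alone, and compares the model before and after that step. The studies of likelihood displacement~\cite{pal,razin} also follow a single run over time. We compare two complete runs, with and without the report. To our knowledge, pairwise monotonicity has not previously been established or refuted in this sense.

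\paragraph{Influence and path following.}
The formula behind the main theorem of~\cite{source} is an influence function~\cite{koh}. Its finite-time counterpart, recursion~\eqref{eq:sens} below, is standard in data attribution~\cite{hara,wang}. Our concern is its sign. We borrow the self-concordance condition on the loss from Bach~\cite{bach} and the linear convergence argument from Polyak~\cite{polyak}. Tracking minimizers while lowering a ridge penalty is also an established optimization technique~\cite{marteau,zhu}.

\section{Model}\label{sec:model}

A parameter $\theta\in\R^D$ assigns a score $s_{y|x}(\theta)$ to response $y$ under prompt $x$, and $s_{yz|x}\triangleq s_{y|x}-s_{z|x}$. A dataset $\bD$ is a finite family of comparisons $(x_i,y_i,z_i,c_i)$, with values $c_i\in\cC\subset\R$ and weights $w_i\ge0$. Its data loss is
\[
\cL(\theta|\bD)\triangleq\sum_i w_i\,\ell(s_i(\theta),c_i),\qquad s_i\triangleq s_{y_iz_i|x_i}.
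\]
Given an initialization $\theta_0$, a step size $\eta>0$ and regularizers $\cR_t$, training produces
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\big(\nabla\cR_t(\theta_t)+\nabla\cL(\theta_t|\bD)\big).
\end{equation}
We write $\theta_t(\bD)$ to show the dependence on the data. Norms are Euclidean or operator norms, and $\|\xi\|_M^2\triangleq\xi^TM\xi$. Primes on $\ell$ are derivatives in its first variable.

\paragraph{Scoring functions.}
In a linear model, $s_{yz|x}(\theta)=g^T\theta$, where $g$ is a difference of feature vectors. In DPO, $s_{yz|x}$ is a positive multiple of
$\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)}-\log\frac{\pi_\theta(z|x)}{\pi_{\rm ref}(z|x)}$.
We place the reference model at $\theta=0$. In both cases, all score differences then vanish at $0$.

\paragraph{Loss functions.}
Let $\sigma(u)\triangleq1/(1+e^{-u})$. The Bradley--Terry (BT) loss, used by DPO, is $\ell(u,c)=-\log\sigma(cu)$ with $\cC=\{-1,1\}$. A GBT loss is $\ell(u,c)=\Phi(u)-cu$, where $\Phi$ is the cumulant-generating function of a symmetric law on $\cC$. Uniform-GBT has $\cC=[-1,1]$ and $\Phi(u)=\log(\sinh(u)/u)$.

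\section{Pairwise Monotonicity}\label{sec:main}

\subsection{Defining monotonicity}

Fix a triple $(x,y,z)$ and write $s\triangleq s_{yz|x}$.

\begin{definition}
A modification of $\bD$ into $\bD'$ \emph{favors $y$ over $z$} if
\[
\cL(\theta|\bD')=\cL(\theta|\bD)+h(s(\theta))
\]
for a function $h$ whose \emph{push} $p\triangleq-h'$ is positive on $\R$. Training is \emph{pairwise monotone at step $t$} for this modification if $s(\theta_t(\bD'))\ge s(\theta_t(\bD))$, where both runs use the same $\theta_0$, $\eta$ and regularizers.
\end{definition}

This covers both operations of~\cite{source}. Adding the unequivocal comparison $(x,y,z,\max\cC)$ with weight $w$ gives $h=w\,\ell(\cdot,\max\cC)$. Intensifying a comparison from $c$ to $c'>c$ gives $h=w(\ell(\cdot,c')-\ell(\cdot,c))$. The sign conditions in~\cite[Assumptions~2 and~3]{source} make the respective pushes positive. Pushes add up when operations are composed.

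From now on, the modification favors $y$ over $z$. For $\eps\in[0,1]$, let $\bD^\eps$ be the union of $\bD$ and $\bD'$ with weights multiplied by $1-\eps$ and $\eps$ respectively. Its data loss is $\cL(\cdot|\bD)+\eps\,h\circ s$. Put $\theta_t^\eps\triangleq\theta_t(\bD^\eps)$ and $\delta_t\triangleq\partial_\eps\theta^\eps_t$. Differentiating~\eqref{eq:gd} gives
\begin{equation}\label{eq:sens}
\delta_0=0,\qquad \delta_{t+1}=\delta_t+\eta(b_t-H_t\delta_t),
\end{equation}
where $b_t=p(s(\theta^\eps_t))\nabla s(\theta_t^\eps)$ and $H_t$ is the Hessian of $\cR_t+\cL(\cdot|\bD^\eps)$ at $\theta_t^\eps$. The sign of $\partial_\eps s(\theta_t^\eps)$ is that of $b_t^T\delta_t$.

At a nondegenerate minimum, this quantity is $b^TH^{-1}b>0$. During training it involves products of noncommuting matrices, and positive definiteness no longer determines its sign. The next lemma restores the sign when the Hessian and the push vary slowly. Its constants do not depend on the condition number.

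\begin{lemma}\label{lem:slow}
Let $\delta_t$ satisfy~\eqref{eq:sens} for arbitrary vectors $b_t\ne0$ and matrices $H_t=M_t+E_t$. Assume that, for $t\le T$, the matrix $M_t$ is symmetric, $0\prec\lambda_tI\preceq M_t\preceq\eta^{-1}I$ and $\|E_t\|\le\lambda_t/4$. Assume also that, for $t<T$,
\[
M_{t+1}\preceq\Big(1+\frac{\eta\lambda_t}{12}\Big)M_t,
\qquad
\|b_{t+1}-b_t\|_{M_t^{-1}}\le\frac{\eta\lambda_t}{12}\,\|b_t\|_{M_t^{-1}}.
\]
Then $b_t^T\delta_t>0$ for $1\le t\le T$.
\end{lemma}

\begin{proof}[Proof sketch]
The quantity $b_t^T\delta_t-\frac12\|\delta_t\|^2_{M_t}$ stays positive after the first step. See Appendix~\ref{app:slow}.
\end{proof}

\subsection{Pairwise monotonicity near a minimum}

In this subsection $\cR_t=\cR$ is fixed. We write $F\triangleq\cR+\cL(\cdot|\bD)$ and $F_\eps\triangleq F+\eps\,h\circ s$.

\begin{assumption}\label{ass:local}
The functions $F$, $h$ and $s$ are $C^2$. The point $\theta^*$ minimizes $F$ over an open convex set $\cU$, and $\nabla s(\theta^*)\neq0$. Moreover, $\nabla^2F_\eps\preceq\eta^{-1}I$ on $\cU$ for all $\eps\in[0,1]$.
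\end{assumption}

At any local minimum, the conditions on $\cU$ and $\eta$ are met by a small ball and a small step size. At a global minimum, one can take $\cU=\R^D$ if the Hessians are bounded above. The loss need not be convex.

\begin{theorem}\label{th:local}
Make Assumption~\ref{ass:local}.
\begin{enumerate}
\item[(a)] Suppose that $\nabla^2F(\theta^*)\succ0$. There are a closed ball $\cV$ centered at $\theta^*$ and $\eps_0>0$ such that
\begin{equation}\label{eq:mono}
s(\theta_t^\eps)>s(\theta_t^0)
\end{equation}
for all $\theta_0\in\cV$, all $\eps\in(0,\eps_0]$ and all $t\ge1$. For $\eps\in[0,\eps_0]$, the iterates $\theta^\eps_t$ converge to the unique minimizer of $F_\eps$ on $\cV$.
\item[(b)] Suppose instead that, near $\theta^*$, the loss $F$ is $C^3$ and satisfies the Polyak--{\L}ojasiewicz inequality
\[
\|\nabla F(\theta)\|^2\ge2\mu\,(F(\theta)-F(\theta^*))
\]
for some $\mu>0$. There is a neighborhood $\cV$ of $\theta^*$ such that~\eqref{eq:mono} holds for all $\theta_0\in\cV$, all $\eps\in(0,1]$, and all $t\ge1$ such that $\theta_1^\eps,\dots,\theta_t^\eps\in\cU$.
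\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) follows from Lemma~\ref{lem:slow}. In part (b), the modified run can drift far along a valley of minimizers, so linearization is valid only for a limited time. We use it for $\eps^{-1/4}$ steps. By then the original run has essentially converged, and the modified run has a lower value of $F_\eps$ by an amount of order at least $\eps^2$. Descent preserves this advantage. See Appendix~\ref{app:local}.
\end{proof}

Part (a) has the nondegeneracy conditions of~\cite[Theorem~1]{source} and the $C^2$ regularity used in its proof. Letting $t\to\infty$ recovers that theorem. Part (b) covers models to which that theorem cannot apply, such as the following.

\begin{corollary}
Consider DPO with $C^3$ scores and $\cR=0$, on a dataset with $m<D$ distinct compared pairs, each of which has votes in both directions. Let $\theta^*$ be a critical point at which the gradients of the $m$ score differences are linearly independent and $\nabla s(\theta^*)\ne0$. Then $\nabla^2F(\theta^*)$ is singular. Nevertheless, Theorem~\ref{th:local}(b) applies on every open ball $\cU\ni\theta^*$, for $\eta$ small enough.
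\end{corollary}

\begin{proof}
Write $F=\sum_{j\le m}\psi_j(s_j)$ with $\psi_j''>0$. Linear independence gives $\psi_j'(s_j(\theta^*))=0$ for all $j$. Hence $\theta^*$ is a global minimum and the Hessian has rank $m$. Near $\theta^*$, both $\|\nabla F\|^2$ and $F-F(\theta^*)$ are comparable to $\sum_j\psi_j'(s_j)^2$.
\end{proof}

\subsection{Pairwise monotonicity from the reference model}

We now start at $\theta_0=0$, which may be far from every minimum, and use the weight decay $\cR_t(\theta)=\lambda_t\|\theta\|^2/2$.

\begin{assumption}\label{ass:loss}
For each $c\in\cC$, the function $\ell(\cdot,c)$ is $C^3$ and satisfies
\[
|\ell'|\le1,\qquad 0\le\ell''\le1,\qquad |\ell'''|\le\ell'',\qquad u\,\ell'(u,c)\ge-1 .
\]
The push is $C^1$ and satisfies $|p'|\le p$.
\end{assumption}

\begin{proposition}
Assumption~\ref{ass:loss} holds for any sequence of unequivocal additions and intensifications, both for BT and for Uniform-GBT in the scaling $\ell(u,c)=\Phi(u/2)-cu/2$.
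\end{proposition}

\begin{proof}
For BT, we have $\ell'=-c\,\sigma(-cu)$, $\ell''=\sigma(u)\sigma(-u)$ and $\ell'''=(1-2\sigma(u))\ell''$. The push is $w\sigma(-u)$ for an addition and $w$ for a change from $-1$ to $1$.

For Uniform-GBT, $\Phi'$, $\Phi''$ and $\Phi'''$ are the mean, variance and third central moment of a law on $[-1,1]$. Thus $|\Phi'|<1$, $|\Phi'''|\le2\Phi''$ and $\Phi''\le1-\Phi'^2\le2(1-\Phi')$. Also $u\Phi'(u)=u\coth u-1\ge|u|-1$. The push is $w(1-\Phi'(u/2))/2$ for an addition, and is constant for an intensification. The required bounds follow, and $|p'|\le p$ is preserved by sums.
\end{proof}

For a floor $\lambda\in[0,30]$, consider the schedule
\begin{equation}\label{eq:schedule}
\lambda_t\triangleq\max\big\{\lambda,\;30\,(1+3\eta t)^{-2/3}\big\}.
\end{equation}

\begin{theorem}\label{th:global}
Make Assumption~\ref{ass:loss}, and let $\bD$ and $\bD'$ have total weight at most $1$. Train from $\theta_0=0$ with $\eta\le1/40$ and schedule~\eqref{eq:schedule}. Fix $T\ge1$. Suppose that $s$ and all the score differences compared in $\bD$ or $\bD'$ are $C^2$, vanish at $0$, and satisfy
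\[
\|\nabla s_i(\theta)\|\le1,\qquad\|\nabla^2s_i(\theta)\|\le\rho\qquad\text{for }\|\theta\|\le2/\sqrt{\lambda_T}.
\]
If $\gamma\triangleq\|\nabla s(0)\|>0$ and
\begin{equation}\label{eq:floor}
\lambda_T\ge\max\{4\rho,\;64\rho^2/\gamma^2\},
\end{equation}
then $s(\theta_T(\bD'))>s(\theta_T(\bD))$.

In particular, for linear scores with feature differences of norm at most $1$, training is pairwise monotone at every step, even with $\lambda=0$.
\end{theorem}

\begin{proof}[Proof sketch]
The iterates have norm $O(\lambda_t^{-1/2})$. Lowering the weight decay therefore moves them at a speed of order at most $\lambda_t^{-3/2}(\lambda_t-\lambda_{t+1})$. Lemma~\ref{lem:slow} tolerates a speed of order $\eta\lambda_t$. The two match for~\eqref{eq:schedule}. See Appendix~\ref{app:global}.
\end{proof}

The bounds on the total weight and on the gradients are normalizations. For instance, each comparison can have weight $1/N$, where $N$ is a fixed bound on their number. The schedule then depends neither on the data nor on the dimension.

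The schedule still lets the model fit the data. The proof shows that the gradient of the regularized loss at step $t$ has norm at most $\lambda_t/30$. For linear scores and $\lambda=0$, strong convexity then gives
\[
\cL(\theta_t|\bD)\le\cL(\theta|\bD)+15\,(1+\|\theta\|^2)(1+3\eta t)^{-2/3}\qquad\text{for every }\theta .
\]
If $\lambda>0$, the method is ordinary gradient descent on the ridge-regularized loss after $O(\eta^{-1}\lambda^{-3/2})$ steps. For nonlinear scores, a floor of order $\rho^2/\gamma^2$ cannot be avoided (Appendix~\ref{app:floor}).

\subsection{Optimality of the schedule}

One might suspect that the weight decay in Theorem~\ref{th:global} is an artifact of the proof. It is in fact necessary, up to a constant factor, at every sufficiently late step.

Call \emph{elementary instance} a linear BT model with $D=3$ and feature differences of norm at most $1$, together with a dataset of four comparisons of weight $1/8$ and one unequivocal comparison to be added with weight $\eps$. Training starts at $\theta_0=0$.

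\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that the following holds for every $\eta>0$.
\begin{enumerate}
\item[(a)] There is $n_0=n_0(\eta)$ with this property. Let $(\lambda_t)$ be nonincreasing with $0\le\eta\lambda_t\le3/4$, and suppose that $\lambda_n\le c_0(\eta n)^{-2/3}$ for some $n\ge n_0$. Then some elementary instance has $s(\theta_{2n}^\eps)<s(\theta^0_{2n})$ for all small enough $\eps>0$.
\item[(b)] For every $K>0$ and every small enough constant weight decay $\lambda\ge0$, some elementary instance has $\partial_\eps s(\theta_T^\eps)|_{\eps=0}<-K$ at some step $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
One coordinate acts as a clock that changes the Hessian in the other two. An early push in direction $(2,-1)$ is first averaged toward $(1,1)$. Its first coordinate is then damped, which leaves a vector negatively correlated with $(2,-1)$. The clock also saturates the added comparison, so late pushes are exponentially small. Below the threshold, weight decay erases the early pushes too slowly for the late ones to prevail. See Appendix~\ref{app:lower}.
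\end{proof}

By Theorems~\ref{th:global} and~\ref{th:lower}(a), the fastest nonincreasing weight decay that keeps all linear BT models monotone at all steps has order exactly $t^{-2/3}$. Part (b) with $\lambda>0$ shows that the restriction $\theta_0\in\cV$ cannot be dropped from Theorem~\ref{th:local}, even for strongly convex losses.

\section{Other Forms of Monotonicity}\label{sec:other}

We record two statements that follow from classical arguments. They show that the obstruction above is specific to individual iterates.

\subsection{Exact minimizers}

The first is the exchange argument of monotone comparative statics~\cite{topkis,milgrom}, for which we claim no novelty. It needs no regularity of $F$ or $s$.

\begin{proposition}
Let $\cU$ be any set and $\eps>0$. If $\theta$ minimizes $F$ on $\cU$ and $\theta'$ minimizes $F_\eps$ on $\cU$, then $s(\theta')\ge s(\theta)$.
\end{proposition}

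\begin{proof}
Adding $F(\theta)\le F(\theta')$ and $F_\eps(\theta')\le F_\eps(\theta)$ gives $h(s(\theta'))\le h(s(\theta))$, and $h$ is strictly decreasing.
\end{proof}

\subsection{Averaged iterates}

The second uses the nonexpansiveness of gradient steps on smooth convex functions. It applies to intensifications only.

\begin{proposition}
Consider a GBT loss with linear scores and a fixed regularizer, such that $0\preceq\nabla^2F\preceq2\eta^{-1}I$. For every $\theta_0$ and $T\ge1$, intensifying a comparison in favor of $y$ over $z$ does not decrease $s(\frac1T\sum_{t=1}^T\theta_t)$.
\end{proposition}

\begin{proof}
Write $s(\theta)=g^T\theta$. The push is a constant $p>0$. The differences $d_t=\theta_t(\bD')-\theta_t(\bD)$ satisfy $\|d_{t+1}-\eta pg\|\le\|d_t\|$, because $\theta\mapsto\theta-\eta\nabla F(\theta)$ is nonexpansive. Hence $2\eta p\,g^Td_{t+1}\ge\|d_{t+1}\|^2-\|d_t\|^2$. Sum over $t<T$ and use $d_0=0$.
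\end{proof}

\section{Conclusion}\label{sec:conclusion}

Pairwise monotonicity extends from minimizers to all the iterates of gradient descent, but not unconditionally. It holds near a minimum, including the non-isolated minima of overparameterized models. From the reference model, it requires a weight decay of order $t^{-2/3}$ in the worst case, and this order suffices for linear models.

\paragraph{Limitations.}
We treat full-batch gradient descent only. The neighborhood in Theorem~\ref{th:local} is not explicit, and depends on the modification and on the step size. Condition~\eqref{eq:floor} makes the regularized loss convex on the ball that contains the iterates, so Theorem~\ref{th:global} does not cover strongly nonlinear training. Theorem~\ref{th:lower} is a worst-case result, and the violation in part~(a) can be very small. The constants in the upper and lower bounds are far apart.

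\appendix
\begin{center}{\Large\bf Supplemental material}\end{center}

\section{Proof of the slow variation lemma}\label{app:slow}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $N_t\triangleq\|b_t\|_{M_t^{-1}}>0$ and
\[
Q_t(\delta)\triangleq b_t^T\delta-\tfrac12\|\delta\|^2_{M_t}
=\tfrac12N_t^2-\tfrac12\|b_t-M_t\delta\|^2_{M_t^{-1}}.
\]
By Cauchy--Schwarz, $Q_t(\delta)\ge0$ implies $\|\delta\|_{M_t}\le2N_t$. We have $Q_0(\delta_0)=0$. It suffices to show that $Q_t(\delta_t)\ge0$ implies $Q_{t+1}(\delta_{t+1})>0$.

Put $d=b_t-M_t\delta_t$ and $v=d-E_t\delta_t$, so that $\delta_{t+1}=\delta_t+\eta v$. Since $\eta M_t\preceq I$,
\[
Q_t(\delta_{t+1})-Q_t(\delta_t)\ge\eta\,d^Tv-\tfrac\eta2\|v\|^2=\tfrac\eta2\big(\|d\|^2-\|E_t\delta_t\|^2\big).
\]
Moreover,
\[
\|d\|^2\ge\lambda_t\|d\|_{M_t^{-1}}^2=\lambda_t\big(N_t^2-2Q_t(\delta_t)\big),
\qquad
\|E_t\delta_t\|^2\le\tfrac{\lambda_t}{16}\|\delta_t\|_{M_t}^2\le\tfrac{\lambda_t}4N_t^2 .
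\]
As $\eta\lambda_t\le1$, we obtain
\[
Q_t(\delta_{t+1})\ge(1-\eta\lambda_t)Q_t(\delta_t)+\tfrac38\eta\lambda_tN_t^2\ge\tfrac38\eta\lambda_tN_t^2 .
\]
In particular $\|\delta_{t+1}\|_{M_t}\le2N_t$. The two variation bounds now give
\[
Q_{t+1}(\delta_{t+1})\ge Q_t(\delta_{t+1})-\tfrac{\eta\lambda_t}{12}N_t\cdot2N_t-\tfrac12\cdot\tfrac{\eta\lambda_t}{12}\cdot4N_t^2\ge\tfrac1{24}\eta\lambda_tN_t^2>0.\qedhere
\]
\end{proof}

\section{Proof of pairwise monotonicity near a minimum}\label{app:local}

Write $\varphi\triangleq h\circ s$ and normalize $F(\theta^*)=0$. Then $\nabla\varphi(\theta^*)\neq0$, and~\eqref{eq:mono} is equivalent to $\varphi(\theta_t^\eps)<\varphi(\theta_t^0)$.

\begin{proof}[Proof of Theorem~\ref{th:local}(a)]
Let $M=\nabla^2F(\theta^*)$, with least eigenvalue $\lambda>0$. Choose a closed ball $\cV\subset\cU$ of radius $r$ centered at $\theta^*$, and then $\eps_0\in(0,1]$, so small that for all $\theta,\theta'\in\cV$ and $\eps\le\eps_0$ we have $\nabla\varphi(\theta)\ne0$ and
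\[
\|\nabla^2F_\eps(\theta)-M\|\le\tfrac\lambda4,\qquad
\eps\|\nabla\varphi(\theta^*)\|\le\tfrac34\lambda r,\qquad
\|\nabla\varphi(\theta')-\nabla\varphi(\theta)\|_{M^{-1}}\le\tfrac{\eta\lambda}{12}\|\nabla\varphi(\theta)\|_{M^{-1}}.
\]
The map $\theta\mapsto\theta-\eta\nabla F_\eps(\theta)$ is $(1-\frac34\eta\lambda)$-Lipschitz on $\cV$ and moves $\theta^*$ by at most $\frac34\eta\lambda r$. It is therefore a contraction of $\cV$ into itself. Its fixed point is the unique minimizer on $\cV$ of $F_\eps$, which is strongly convex there.

Lemma~\ref{lem:slow} applies with $M_t=M$, $\lambda_t=\lambda$ and $b_t=-\nabla\varphi(\theta_t^\eps)$. It gives $\partial_\eps s(\theta_t^\eps)>0$ for all $t\ge1$ and $\eps\in[0,\eps_0]$. Integrating in $\eps$ proves~\eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}(b)]
Whenever two consecutive iterates lie in $\cU$, the Hessian bound gives
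\begin{equation}\label{eq:descent}
F_\eps(\theta^\eps_{t+1})\le F_\eps(\theta^\eps_t)-\tfrac\eta2\|\nabla F_\eps(\theta^\eps_t)\|^2 .
\end{equation}
Fix a small closed ball $\cK\subset\cU$ centered at $\theta^*$ on which $\nabla^2F$ is Lipschitz, the Polyak--{\L}ojasiewicz inequality holds, $\|\nabla\varphi\|\ge\beta>0$, and $\theta-\eta\nabla F(\theta)\in\cU$. We may assume $\eta\mu<1$. Put
\[
q=\sqrt{1-\eta\mu},\qquad r=\|\theta_0-\theta^*\|,\qquad\omega=r+\eps^{1/4},\qquad n=\lceil\eps^{-1/4}\rceil .
\]
All constants in $O(\cdot)$ below are independent of $\theta_0$, $\eps$ and $t$.

\emph{Step 1: the original run.}
While $\theta_t^0\in\cK$, inequality~\eqref{eq:descent} gives $F(\theta^0_{t+1})\le q^2F(\theta^0_t)$. Since $F\ge0$ on $\cU$, it also gives
\[
\|\theta^0_{t+1}-\theta^0_t\|\le\sqrt{2\eta F(\theta^0_t)}=O(rq^t).
\]
For small $r$, the run thus stays within $O(r)$ of $\theta^*$. It converges to a point $\theta_\infty$ with $F(\theta_\infty)=0$ and $\|\theta_t^0-\theta_\infty\|=O(rq^t)$.

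This point is a local minimum, so $H\triangleq\nabla^2F(\theta_\infty)$ satisfies $0\preceq\eta H\preceq I$. Let
\[
b=-\nabla\varphi(\theta_\infty),\qquad v_t=\eta\sum_{j<t}(I-\eta H)^jb .
\]
We have $Hv_t=(I-(I-\eta H)^t)b$. Diagonalizing $H$ shows that, for $t\ge1$,
\begin{equation}\label{eq:v}
\|v_t\|\le\eta t\|b\|,\qquad b^Tv_t\ge\eta\beta^2,\qquad\|Hv_t\|\le\|b\|,\qquad v_t^THv_t\le b^Tv_t .
\end{equation}

\emph{Step 2: small $\omega$ and $1\le t\le n$.}
Let $d_t=\theta_t^\eps-\theta_t^0$. While $\theta_t^\eps\in\cK$,
\[
d_{t+1}=(I-\eta H)d_t+\eta\eps b+e_t,\qquad
\|e_t\|=O\big((rq^t+\|d_t\|)(\|d_t\|+\eps)\big).
\]
We show by induction that $\|d_t\|\le2\eta\eps t\|b\|$ for $t\le n$. This bound is $O(\eps^{3/4})$, so it keeps $\theta^\eps_t$ in $\cK$. If it holds before time $t$, then
\[
\sum_{j<t}\|e_j\|=O\Big(\sum_{j<n}(rq^j+\eps j)\,\eps(j+1)\Big)=O(\eps r+\eps^2n^3)=O(\eps\omega).
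\]
Since $\|I-\eta H\|\le1$, it follows that
\begin{equation}\label{eq:d}
d_t=\eps v_t+O(\eps\omega).
\end{equation}
This closes the induction when $\omega$ is small. By~\eqref{eq:v} and~\eqref{eq:d},
\[
\varphi(\theta_t^\eps)-\varphi(\theta_t^0)=-b^Td_t+O\big((rq^t+\|d_t\|)\|d_t\|\big)\le-\eps\eta\beta^2+O(\eps\omega)<0 .
\]

\emph{Step 3: small $\omega$ and $t\ge n$.}
Since $q^n=O(\eps)$, we have $\theta_n^\eps-\theta_\infty=\eps v_n+O(\eps\omega)$, a vector of norm $O(\eps^{3/4})$. Expand at $\theta_\infty$, using $\|Hv_n\|\le\|b\|$ for the cross term and $\eps^{9/4}\le\eps^2\omega$ for the cubic remainder:
\[
F(\theta_n^\eps)=\tfrac12\eps^2v_n^THv_n+O(\eps^2\omega),\qquad
\varphi(\theta_n^\eps)=\varphi(\theta_\infty)-\eps\,b^Tv_n+O(\eps\omega).
\]
By~\eqref{eq:v}, for small $\omega$,
\[
F_\eps(\theta_n^\eps)\le\eps\varphi(\theta_\infty)-\tfrac14\eps^2\eta\beta^2 .
\]
As long as the modified run remains in $\cU$, we have $F\ge0$ and~\eqref{eq:descent} applies. Hence
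\[
\varphi(\theta_t^\eps)\le\eps^{-1}F_\eps(\theta_t^\eps)\le\varphi(\theta_\infty)-\tfrac14\eps\eta\beta^2 .
\]
On the other hand, $\varphi(\theta_t^0)=\varphi(\theta_\infty)+O(rq^n)=\varphi(\theta_\infty)+O(r\eps)$. Thus $\varphi(\theta_t^\eps)<\varphi(\theta_t^0)$ for small $\omega$.

\emph{Step 4: the remaining weights.}
Steps 2 and 3 prove the claim for all $r\le r_1$ and $\eps\le\eps_1$, for some $r_1,\eps_1>0$. Let $\eps\in[\eps_1,1]$. If $r$ is small in terms of $\eps_1$, then $\|\nabla F_\eps(\theta_0)\|\ge\eps\beta-O(r)\ge\eps\beta/2$. By~\eqref{eq:descent}, as long as the run remains in $\cU$,
\[
\varphi(\theta_t^\eps)\le\eps^{-1}F_\eps(\theta_1^\eps)\le\varphi(\theta_0)+O(r^2/\eps_1)-\tfrac18\eps_1\eta\beta^2\qquad(t\ge1).
\]
Since $\varphi(\theta_t^0)=\varphi(\theta_0)+O(r)$, the claim follows after decreasing $r_1$.
\end{proof}

\section{Proof of pairwise monotonicity from the reference model}\label{app:global}

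\begin{proof}[Proof of Theorem~\ref{th:global}]
Fix $\eps\in[0,1]$ and write $\theta_t=\theta_t^\eps$. Sums over $i$ refer to $\bD^\eps$, whose total weight is at most $1$. It suffices to prove $b_T^T\delta_T>0$ and to integrate over $\eps$.

For $t\le T$ we have $\lambda_t\le30$, $\rho\le\lambda_t/4$ and $\rho\le\gamma\sqrt{\lambda_t}/8$. The function $a(t)=30(1+3\eta t)^{-2/3}$ is convex and satisfies $-a'=60\eta(a/30)^{5/2}\le\eta a^{5/2}/80$. Therefore
\begin{equation}\label{eq:decrement}
0\le\lambda_t-\lambda_{t+1}\le\eta\lambda_t^{5/2}/80 .
\end{equation}
Let $\cK$ be the open ball of radius $2/\sqrt{\lambda_T}$ centered at $0$. On $\cK$,
\begin{equation}\label{eq:hess}
\nabla^2\cL=\sum_iw_i\,\ell''(s_i,c_i)\nabla s_i\nabla s_i^T+\sum_iw_i\,\ell'(s_i,c_i)\nabla^2s_i .
\end{equation}
The first sum lies between $0$ and $I$, and the second has norm at most $\rho$.

\emph{Step 1: the iterates move slowly.}
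Let $G_t=\nabla\cL(\theta_t|\bD^\eps)+\lambda_t\theta_t$. We show by induction that, for $t\le T$,
\begin{equation}\label{eq:speed}
\theta_t\in\cK\qquad\text{and}\qquad\|G_t\|\le\lambda_t/30 .
\end{equation}
This holds at $t=0$, because $\lambda_0=30$ and $\|G_0\|\le1$. Assume it holds at some $t<T$.

Since $s_i(0)=0$, Taylor's formula gives $|\theta_t^T\nabla s_i(\theta_t)-s_i(\theta_t)|\le\rho\|\theta_t\|^2/2$. With $u\ell'(u,c)\ge-1$ and $|\ell'|\le1$, this yields
\[
\theta_t^TG_t\ge\tfrac78\lambda_t\|\theta_t\|^2-1 .
\]
Hence $X=\sqrt{\lambda_t}\|\theta_t\|$ satisfies $\frac78X^2-1\le X\sqrt{\lambda_t}/30\le X/5$, so $X\le5/4$. As $\eta\|G_t\|\le1/40$,
\[
\|\theta_{t+1}\|+\frac1{30}\le\frac{5}{4\sqrt{\lambda_t}}+\frac1{40}+\frac1{30}<\frac2{\sqrt{\lambda_t}} .
\]
In particular $\theta_{t+1}\in\cK$.

Let $\bar H$ be the average of $\nabla^2\cL+\lambda_tI$ over the segment from $\theta_t$ to $\theta_{t+1}$. By~\eqref{eq:hess}, $\frac34\lambda_tI\preceq\bar H\preceq40I$. We have
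\[
G_{t+1}=(I-\eta\bar H)G_t-(\lambda_t-\lambda_{t+1})\theta_{t+1}.
\]
Using~\eqref{eq:decrement}, we conclude that
\[
\|G_{t+1}\|\le\frac{\lambda_{t+1}}{30}-\frac{\eta\lambda_t^2}{40}+(\lambda_t-\lambda_{t+1})\Big(\|\theta_{t+1}\|+\frac1{30}\Big)\le\frac{\lambda_{t+1}}{30}.
\]
This proves~\eqref{eq:speed}. For $t<T$, the step length $\Delta=\|\theta_{t+1}-\theta_t\|$ thus satisfies $\Delta\le\eta\lambda_t/30\le1/40$, and
\begin{equation}\label{eq:Delta}
e^{2\Delta}-1\le\tfrac52\Delta\le\eta\lambda_t/12 .
\end{equation}

\emph{Step 2: the Hessian varies slowly.}
Let $M_t$ be $\lambda_tI$ plus the first sum in~\eqref{eq:hess} at $\theta_t$, and let $E_t$ be the second sum. Then $H_t=M_t+E_t$, $\lambda_tI\preceq M_t\preceq31I$ and $\|E_t\|\le\lambda_t/4$.

In one step, $s_i$ changes by at most $\Delta$ and $\nabla s_i$ by at most $\rho\Delta$. Since $|\ell'''|\le\ell''$, each coefficient $\ell''(s_i,c_i)$ grows by a factor of at most $e^\Delta$. Minkowski's inequality gives, for every vector $\xi$,
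\[
\|\xi\|_{M_{t+1}}\le e^{\Delta/2}\big(\|\xi\|_{M_t}+\rho\Delta\|\xi\|\big)\le e^{\Delta/2}(1+\Delta/8)\|\xi\|_{M_t},
\]
where we used $\gamma\le1$. Hence $M_{t+1}\preceq e^{2\Delta}M_t$.

\emph{Step 3: the push varies slowly.}
Write $b_t=p_tg_t$, with $p_t=p(s(\theta_t))$ and $g_t=\nabla s(\theta_t)$. We have $\|g_t\|\ge\gamma-2\rho/\sqrt{\lambda_T}\ge3\gamma/4$. Thus $b_t\ne0$ and
\[
\|b_t\|_{M_t^{-1}}\ge p_t\|g_t\|/6\ge p_t\gamma/8\ge p_t\rho/\sqrt{\lambda_t}.
\]
Since $|p'|\le p$, the ratio $p_{t+1}/p_t$ lies in $[e^{-\Delta},e^\Delta]$. From
\[
b_{t+1}-b_t=(p_{t+1}/p_t-1)\,b_t+p_{t+1}(g_{t+1}-g_t)
\]
we get
\[
\|b_{t+1}-b_t\|_{M_t^{-1}}\le(e^\Delta-1)\|b_t\|_{M_t^{-1}}+\frac{e^\Delta p_t\rho\Delta}{\sqrt{\lambda_t}}\le(e^{2\Delta}-1)\|b_t\|_{M_t^{-1}}.
\]
By~\eqref{eq:Delta}, all the hypotheses of Lemma~\ref{lem:slow} hold, and $b_T^T\delta_T>0$.
\end{proof}

\section{Proof that the schedule is optimal}\label{app:lower}

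Throughout, $(\lambda_t)$ is nonincreasing and $\mu_t\triangleq1-\eta\lambda_t\in[\frac14,1]$.

\paragraph{The instance.}
Let $\nu>0$ satisfy $\nu\le1/8$ and $\eta\nu\le1/4$, and put $B=\nu\sigma'(10)/2$. The four comparisons have value $c=1$, weight $1/8$, and feature differences
\[
\sqrt\nu\,(\sqrt2,-\sqrt2,2),\qquad\sqrt\nu\,(-\sqrt2,\sqrt2,2),\qquad(4\sqrt B,0,0),\qquad(-4\sqrt B,0,0).
\]
The added comparison has feature difference $g=\frac13(2,-1,\frac12)$. These five vectors have norm at most $1$. They are realized by five responses with these features, each compared to a response with feature vector $0$.

For $\eps=0$, the first two coordinates of the gradient cancel on the third axis. Hence $\theta_t^0=(0,0,\zeta_t/(2\sqrt\nu))$, where
\begin{equation}\label{eq:clock}
\zeta_0=0,\qquad\zeta_{t+1}=\mu_t\zeta_t+\eta\nu\,\sigma(-\zeta_t).
\end{equation}
The right-hand side is increasing in $\zeta_t$, and $\mu_t$ is nondecreasing. By induction, $(\zeta_t)$ is nonnegative and nondecreasing. Its increments satisfy $\zeta_{t+1}-\zeta_t\le\eta\nu\,\sigma(-\zeta_t)\le\eta\nu/2$.

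Put $A_t=\nu\sigma'(\zeta_t)/2$. At $\eps=0$,
\[
P_t\triangleq I-\eta H_t=\mu_tI-\eta\begin{pmatrix}A_t+B&-A_t&0\\-A_t&A_t&0\\0&0&2A_t\end{pmatrix}.
\]
Since $A_t,B\le\nu/8$, we have $0\prec P_t\preceq I$. As $s(\theta^0_j)=\zeta_j/(12\sqrt\nu)$, solving~\eqref{eq:sens} gives
\begin{equation}\label{eq:sum}
\partial_\eps s(\theta_T^\eps)\big|_{\eps=0}=\eta\sum_{j<T}\sigma\Big(-\frac{\zeta_j}{12\sqrt\nu}\Big)K_j,
\qquad K_j\triangleq g^TP_{T-1}\cdots P_{j+1}\,g,\qquad|K_j|\le1 .
\end{equation}
The next lemma says that every early push is reversed.

\begin{lemma}\label{lem:reverse}
There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ such that the following holds. If $\lambda_n\le c_1\nu$ and $T\ge n+C_1/(\eta\nu)$, then every $j$ with $\zeta_j<1$ satisfies $j<T$ and
\[
K_j\le-\frac1{36}\prod_{t=j+1}^{T-1}(\mu_t-2\eta A_t)<0 .
\]
\end{lemma}

\begin{proof}
Take $c_1=\sigma(-13)/26$. If $t\ge n$ and $\zeta_t<13$, then~\eqref{eq:clock} gives $\zeta_{t+1}-\zeta_t\ge\eta\nu\,\sigma(-13)/2$. For $C_1$ large enough, we therefore have $\zeta_t\ge13$ during the last $\lceil5/(\eta B)\rceil$ steps before $T$.

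For $t>j$, let $Z_t=\prod_{k=j+1}^{t-1}(\mu_k-2\eta A_k)$ and write
\[
P_{t-1}\cdots P_{j+1}\,g=\tfrac13Z_t\,(u_t,v_t,\tfrac12).
\]
Then $(u_{j+1},v_{j+1})=(2,-1)$ and
\[
u_{t+1}=(1-\beta_t)u_t+\alpha_t(u_t+v_t),\qquad v_{t+1}=v_t+\alpha_t(u_t+v_t),
\]
where
\[
\alpha_t=\frac{\eta A_t}{\mu_t-2\eta A_t}\ge\eta A_t,\qquad\beta_t=\frac{\eta B}{\mu_t-2\eta A_t}\in[\eta B,1].
\]

\emph{While $\zeta_t<10$.} Here $\beta_t\le\alpha_t$. The inequalities $u_t\ge0$, $v_t\ge-1$ and $u_t+v_t\ge1$ hold initially and are preserved. Indeed, they imply $u_t\le2(u_t+v_t)$, so the increment $2\alpha_t(u_t+v_t)-\beta_tu_t$ of $u_t+v_t$ is nonnegative. Moreover,
\[
v_{t+1}-v_t\ge\eta A_t=\tfrac12\eta\nu\,\sigma(\zeta_t)\sigma(-\zeta_t)\ge\tfrac14(\zeta_{t+1}-\zeta_t).
\]
Since $\zeta_{j+1}<2$, we get $v_t\ge1$ at the first time $t$ with $\zeta_t\ge10$.

\emph{From that time on.} The inequalities $u_t\ge0$ and $v_{t+1}\ge v_t\ge1$ persist. The difference $u_t-v_t$ has never increased, so $u_t\le v_t+3$. Hence $q_t\triangleq u_t/v_t\le4$.

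\emph{During the last $\lceil5/(\eta B)\rceil$ steps.} Since $\sigma'(13)\le\sigma'(10)/10$, we have $\alpha_t\le\beta_t/10$. Thus
\[
q_{t+1}\le\frac{u_{t+1}}{v_t}\le\Big(1-\frac9{10}\beta_t\Big)q_t+\frac{\beta_t}{10},
\qquad\text{that is,}\qquad
q_{t+1}-\frac19\le\Big(1-\frac9{10}\beta_t\Big)\Big(q_t-\frac19\Big).
\]
It follows that $q_T\le\frac19+4e^{-9/2}<\frac14$. Therefore
\[
K_j=\tfrac19Z_T\big(2u_T-v_T+\tfrac14\big)\le\tfrac19Z_T\big(-\tfrac12+\tfrac14\big)=-\tfrac1{36}Z_T.\qedhere
\]
\end{proof}

We will also use that, whenever $\lambda_t\le\nu$,
\begin{equation}\label{eq:factor}
\mu_t-2\eta A_t\ge1-\tfrac54\eta\nu\ge e^{-2\eta\nu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Set $c_0=100^{-2/3}c_1$, $\nu=(100\eta n)^{-2/3}$ and $T=2n$. Then $\lambda_n\le c_1\nu$ and $\eta\nu n=1/(100\sqrt\nu)$. For $n$ large in terms of $\eta$, the instance is well defined and Lemma~\ref{lem:reverse} applies.

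Let $j_0\le n$ be the first index with $\lambda_{j_0}\le\nu$. For $t<j_0$, recursion~\eqref{eq:clock} gives $\zeta_{t+1}\le(1-\eta\nu)\zeta_t+\eta\nu/2$. Hence $\zeta_{j_0}\le1/2$. By Lemma~\ref{lem:reverse} and~\eqref{eq:factor},
\[
K_{j_0}\le-\tfrac1{36}e^{-4\eta\nu n}=-\tfrac1{36}e^{-1/(25\sqrt\nu)}.
\]
In~\eqref{eq:sum}, all the terms with $\zeta_j<1$ are negative, and we keep only the term $j_0$ among them. We bound the other terms with $|K_j|\le1$. Using $\frac12e^{-u}\le\sigma(-u)\le e^{-u}$ for $u\ge0$, and $\eta T=\nu^{-3/2}/50$, we obtain
\[
\partial_\eps s(\theta_T^\eps)\big|_{\eps=0}\le-\frac\eta{72}\exp\Big(-\frac{1/24+1/25}{\sqrt\nu}\Big)+\frac{\nu^{-3/2}}{50}\exp\Big(-\frac{1}{12\sqrt\nu}\Big).
\]
Since $1/24+1/25<1/12$, this is negative once $n$ is large in terms of $\eta$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $\lambda_t=\lambda\in[0,c_1\nu]$, and apply Lemma~\ref{lem:reverse} with $n=0$ and $T=\lceil C_1/(\eta\nu)\rceil$. By~\eqref{eq:factor}, $K_j\le-e^{-2(C_1+1)}/36$ whenever $\zeta_j<1$. For $0\le j\le1/(\eta\sqrt\nu)$ we have $\zeta_j\le\sqrt\nu/2$, so the sigmoid in~\eqref{eq:sum} is at least $\sigma(-1/24)\ge1/3$. Therefore
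\[
\partial_\eps s(\theta_T^\eps)\big|_{\eps=0}\le-\frac{e^{-2(C_1+1)}}{108\sqrt\nu}+\frac{C_1+1}{\nu}\,e^{-1/(12\sqrt\nu)}.
\]
The right-hand side tends to $-\infty$ as $\nu\to0$. Choose $\nu$ so that it is below $-K$. The claim then holds for every $\lambda\le c_1\nu$.
\end{proof}

\section{Proof that nonlinear scores need a floor}\label{app:floor}

Let $0<\rho\le\gamma\le1$. We show that schedule~\eqref{eq:schedule}, with $\eta\le1/40$ and any floor $\lambda\le\rho^2/(40\gamma^2)$, is not monotone at every step. Put $f=\rho/\gamma$ and $D=1$. The dataset consists of one BT comparison with value $1$, weight $1/2$ and score difference $f\theta$. The added comparison has score difference $s(\theta)=(\gamma/f)\sin(f\theta)$, so that $s'(0)=\gamma$, $|s'|\le1$ and $|s''|\le\rho$.

The sequence $\zeta_t=f\theta_t^0$ is nonnegative and satisfies
\[
\zeta_{t+1}-\zeta_t=\eta\big(\tfrac12f^2\sigma(-\zeta_t)-\lambda_t\zeta_t\big).
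\]
Since $\sigma(-\pi/2)>1/6$ and $\lambda_t\to\lambda\le f^2/40$, this increment is bounded below by a positive constant when $t$ is large and $\zeta_t\le\pi/2$. There is thus a first step $T$ with $\zeta_T>\pi/2$, and $\zeta_T<\pi$ because the increments are at most $\eta$.

In~\eqref{eq:sens} at $\eps=0$, we have $b_0>0$, and $b_t\ge0$ and $1-\eta H_t>0$ for $t<T$. Hence $\delta_T>0$, and
\[
\partial_\eps s(\theta_T^\eps)\big|_{\eps=0}=\gamma\cos(\zeta_T)\,\delta_T<0 .
\]

\end{document}
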